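\documentclass[12pt]{article}

\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{question}{Question}[section]

\newenvironment{proof}{\par\smallbreak\noindent{\bf Proof.~}}
{\unskip\nobreak\hfill$\blacksquare$\par\medbreak}
\newenvironment{claim}[1]{\par\smallskip\noindent{\it Claim #1.}}{\par}
\newenvironment{proofofclaim}{\par\smallbreak\noindent{\it Proof of Claim.}}
{$\;\Box$\par\smallbreak}

\newcommand{\ac}[1]{\mbox{\rm AC$^{#1}$}}
\newcommand{\tc}[1]{\mbox{\rm TC$^{#1}$}}
\newcommand{\set}{\mathop{\rm set}\nolimits}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calD}{\mathcal{D}}

\title{Invariants without Canonization\\ in Constant Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
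  Gurevich showed that a polynomial-time complete invariant for graphs
  yields a polynomial-time canonical form. K\"obler and Verbitsky
  proved an analog for \ac i, $i\ge1$, which applies to classes of
  bounded rigidity index and to invariants that handle vertex colors.
  We show that their theorem is false for $i=0$. There is a class of
  rigid 5-connected planar graphs whose colorings have a complete
  invariant in uniform \ac0, while circuits of depth $d$ need size
  $2^{n^{\Omega(1/d)}}$ to output the adjacency matrix of any canonical
  form. The same separation holds, even on average, for a class
  containing the random graph $G(n,(\log^5n)/n)$ with high
  probability. For this class and $0\le s<n$, the least depth of
  non-uniform polynomial-size circuits that compute a canonical
  labeling with labels in $\{1,\ldots,n+s\}$ is
  $\Theta(1+\log\frac n{s+1}/\log\log n)$.
\end{abstract}

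\section{Introduction}

\noindent
Let $C$ be a class of graphs. A \emph{complete invariant} for $C$ maps
graphs to strings so that two members of $C$ get the same string
precisely when they are isomorphic. A \emph{canonical form} is a
complete invariant whose value on $G$ is the adjacency matrix of a copy
of $G$. A \emph{canonical labeling} supplies a numbering of the
vertices of $G$ that produces this matrix. We write $C^*$ for the class
of vertex-colored versions of the graphs in $C$. The \emph{rigidity
index} of a graph is the least number of vertices whose pointwise
stabilizer in the automorphism group is trivial. Graphs of index 0 are
\emph{rigid}.

For the class of all graphs, the three notions are equivalent in
polynomial time by a theorem of Gurevich \cite{Gur97}. K\"obler and
Verbitsky \cite{KV08} studied this equivalence in parallel computation.
One of their two main results \cite[Theorem 4.1]{KV08} says that, if
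$C$ has bounded rigidity index and $C^*$ has a complete invariant in
\ac i, where $i\ge1$, then $C$ has a canonical labeling in \ac i. They
apply it to 3-connected graphs with a large-edge-width embedding, and
to graphs on a fixed surface that are polyhedrally embedded or
5-connected. Their reduction has constant depth except for one
operation, which is sorting. This suggests the following question.

\begin{question}\label{que}
  Assume that $C$ has bounded rigidity index and that $C^*$ has a
  complete invariant in \ac0. Must $C$ have a canonical form in \ac0?
\end{question}

\noindent
Sorting is not in \ac0 \cite{CSV84}, but this does not answer the
question. A canonical form may arrange the vertices in any way that is
independent of their order in the input, and a lower bound has to
exclude all such arrangements.

Nor do the other results known to us answer it. After \cite{KV08},
logspace canonization was achieved for planar graphs \cite{DLNTW09},
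bounded genus \cite{EK14}, and bounded treewidth \cite{ES17}. The
hardness results in \cite{JKMT03,Tor04} concern isomorphism testing,
so they apply to invariants and canonical forms alike. Blass and
Gurevich \cite{BG84} and Fortnow and Grochow \cite{FG11} do separate
invariants from canonical forms, but for general equivalence relations,
and either relative to an oracle or under complexity assumptions. We
know of no earlier circuit lower bound separating the two notions on a
class $C^*$ of colored graphs.

Our main result is an unconditional negative answer to
Question~\ref{que}. We give two classes of rigid graphs whose colorings
have a complete invariant in uniform \ac0, whereas every canonical form
requires size $2^{n^{\Omega(1/d)}}$ in depth $d$:
\begin{itemize}
\item A class $\calP$ of 5-connected planar graphs
  (Theorem~\ref{thm:planar}). It lies in each of the three families of
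  embeddable graphs considered in \cite{KV08}.
\item A class $\calD$ containing the random graph $G(n,(\log^5n)/n)$
  with probability $1-o(1)$. Here a circuit of constant depth and
  polynomial size finds a given canonical form only with probability
  $2^{-n/\log^{O(1)}n}$ (Corollary~\ref{cor:sparse}).
\end{itemize}
It follows that, for polynomial-size circuits and classes of bounded
rigidity index, the worst-case cost of passing from an invariant to a
canonical labeling is an additive $\Theta(\log n/\log\log n)$ in depth
(Theorem~\ref{thm:kv}).

The separation depends on the range of the labels. As in \cite{KV08},
and as writing an adjacency matrix requires, the labels are
$1,\ldots,n$. If labels of polynomial magnitude are allowed, both
classes can be labeled in \ac0. For $\calD$ we determine the whole
trade-off. With $s$ spare labels, where $0\le s<n$, the optimal depth
of non-uniform polynomial-size circuits is
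$\Theta(1+\log\frac n{s+1}/\log\log n)$
(Corollary~\ref{cor:tradeoff}). Thus constant depth is possible exactly
when $s\ge n/\log^{O(1)}n$.

All our lower bounds come from one statement about placing the elements
of a set, given as a list, into an array so that the result does not
depend on the order of the list (Theorem~\ref{thm:list}). Such
placements are studied in history-independent hashing \cite{NT01} and
in memoryless worker-task assignment. Berger et al.\ \cite{BKPTW22}
construct placements in which changing one element moves only
polylogarithmically many others, so counting the moved elements gives
no useful bound. The usual route, a reduction from parity, is closed as
well (Remark~\ref{rem:noreduction}). Instead, we use the pigeonhole
principle to find one element whose place is unstable, and we show that
a shallow circuit cannot keep track of this element.

Section~\ref{s:prel} collects the definitions and the known facts that
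we need. The lower bound for placements is proved in
Section~\ref{s:list} and applied to graphs in Section~\ref{s:graphs}.
Section~\ref{s:upper} contains the matching upper bounds, and
Section~\ref{s:concl} two open problems.

\section{Preliminaries}\label{s:prel}

\noindent
Logarithms are binary, and $[n]=\{1,\ldots,n\}$. An input graph has
vertex set $[n]$ and is given by its adjacency matrix. Following
\cite{KV08}, a colored graph carries in addition $n$ arbitrary unary
relations, which isomorphisms must respect. Classes of graphs are
closed under isomorphism.

A \emph{canonical labeling with slack $s=s(n)$} for $C$ assigns to each
$n$-vertex graph $G\in C$ an injection $\sigma_G:V(G)\to[n+s]$ so that
isomorphic graphs have identical images, with the same vertex set and
the same edges. Slack 0 gives the usual notion. If $\varphi$ is an
isomorphism between rigid graphs $G,G'\in C$, then
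\begin{equation}\label{eq:rigid}
  \sigma_{G'}\circ\varphi=\sigma_G,
\end{equation}
since $\sigma_{G'}^{-1}\circ\sigma_G$ is also an isomorphism from $G$
to $G'$.

Circuits consist of NOT gates and of AND and OR gates with unbounded
fan-in. A \emph{$(d,S)$-circuit} has depth at most $d$ and at most $S$
nodes, the inputs included. We always assume that $d\ge1$ and
$S\ge\max(n,4)$. Our bounds are stated in terms of $(\log S)^{cd}$ for
an absolute constant $c$. Adding a constant to $d$ and increasing $S$
to $2^{O(\log^2S)}$ affects only the value of $c$. The notation \ac0
refers to DLOGTIME-uniform families of constant depth and polynomial
size. When we speak just of circuits, no uniformity is assumed.

A \emph{$p$-random restriction} independently leaves each variable free
with probability $p$ and otherwise gives it a uniformly random value.
We use the following form of the switching lemma, together with
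approximate counting.
\bigskip

\noindent
{\bf The H\aa stad-Rossman Theorem.}~\cite{Has14,Ros19} (see also
\cite{HMS23}) {\it There is a constant $c_0\ge1$ with the following
property. Let a Boolean function be computed by a $(d,S)$-circuit and
let $K=(c_0\log S)^d$. Then, for every $p\in[0,1]$ and integer $t\ge0$,
its $p$-random restriction has decision tree depth at least $t$ with
probability at most $(pK)^t$.}
\bigskip

\noindent
{\bf The Ajtai Theorem.}~\cite{Ajt83,AB84} {\it For each constant
$\delta\in(0,1/2)$ there are circuits of constant depth and polynomial
size that accept all strings in which the fraction of ones is at most
$\delta$ and reject all strings in which it exceeds $2\delta$.}
\bigskip

\noindent
Three further tasks are known to be in \ac0: counting up to
$\log^{O(1)}n$ \cite{AB84,DLM07}, division with remainder of numbers
with $\log^{O(1)}n$ bits \cite{HAB02}, and evaluating a fixed logspace
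function on a string of length $\log^{O(1)}n$ (by the argument of
\cite{Nep70}). The next lemma is folklore.

\begin{lemma}\label{lem:folk}\hfill
  \begin{enumerate}
  \item Any $N\ge2$ distinct integers in $[0,2^L)$ are distinct modulo
    some $q\le LN^2$.
  \item For $M\ge2$, the minimum of $M$ and the number of ones in an
    $n$-bit string is computable by a circuit of size $n^{O(1)}$ and
    depth $O(1+\log M/\log\log n)$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  1. Otherwise the product of the pairwise differences, which is less
  than $2^{LN^2/2}$, is divisible by
  ${\rm lcm}(1,\ldots,LN^2)\ge2^{LN^2-1}$.

  2. We may assume that $M\le n$. For each $q\le M^2\lceil\log n\rceil$,
  count the residues modulo $q$ taken by the positions of the ones. No
  count exceeds the number of ones, and by Part 1 some count reaches
  the required value. Counting among $q$ bits takes a bounded fan-in
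  circuit of size $q^{O(1)}$ and depth $O(\log q)$. Cut it into layers
  of depth $\lfloor\log\log n\rfloor$. An output of a layer depends on
  at most $\log n$ inputs of that layer, so it has a DNF of polynomial
  size.
\end{proof}

\section{Placing a set given as a list}\label{s:list}

\noindent
Let $m\ge2$, $k\ge1$, and $n\ge km$. Fix a set $T$ of $2m$
\emph{tokens}. A \emph{list} is a sequence $x=(x_1,\ldots,x_m)$ of
distinct tokens, and $\set(x)$ is the set of its entries. A circuit
receives a list as the truth values of all statements ``$x_i=a$''.

Each token $a$ owns a set $U_a$ of $k$ \emph{objects}, and there is a
further set $U_0$ of $n-km$ objects. These sets are disjoint. For
$A\subseteq T$ put $U(A)=U_0\cup\bigcup_{a\in A}U_a$, and let $U=U(T)$.
If $|A|=m$, then $|U(A)|=n$. A \emph{placement} is an arbitrary family
of injections
$$
\tau_A:U(A)\to[n+k-1],\qquad A\subseteq T,\ |A|=m.
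$$
We consider circuits that, given a list $x$, output a number
$\lambda_u(x)$ of $\ell=\lceil\log(n+k)\rceil$ bits for every $u\in U$.
Such a circuit is \emph{correct on $x$} if
$\lambda_u(x)=\tau_{\set(x)}(u)$ for all $u\in U(\set(x))$.

\begin{theorem}\label{thm:list}
  There is an absolute constant $c$ such that, for every placement,
  every $(d,S)$-circuit is correct on at most a fraction
  $2^{\,1-m/(\log S)^{cd}}$ of all lists.
\end{theorem}

\subsection{Stability under local changes}

\noindent
We modify lists in two ways. The \emph{replacement} $x[i\to b]$ puts a
token $b\notin\set(x)$ in position $i$. Every list admits $m^2$
replacements. The \emph{exchange} $x[i\leftrightarrow j]$ swaps the
entries in two distinct positions. The following lemma adapts to lists
the familiar fact that shallow circuits have low sensitivity
(cf.\ \cite{LMN93,Bop97}).

\begin{lemma}\label{lem:stable}
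  Let a Boolean function $g$ on lists be computed by a $(d,S)$-circuit,
  let $K=(c_0\log S)^d$, and let $0<\gamma<1$. Each of the following
  events has probability at most $(8/\gamma)\,2^{-\gamma m/(12K)}$.
  \begin{enumerate}
  \item More than a fraction $\gamma$ of the replacements change
    $g(x)$, where $x$ is a uniformly random list.
  \item More than a fraction $\gamma$ of the exchanges change $g(x)$,
    where $x$ is a uniformly random ordering of a fixed set of $m$
    tokens.
  \end{enumerate}
\end{lemma}

\begin{proof}
  First let $h:\{0,1\}^q\to\{0,1\}$ be computed by a $(d,S)$-circuit.
  Call a coordinate \emph{sensitive} at $z$ if flipping it changes
  $h(z)$, and let ${\rm sens}(h,z)$ be the number of such coordinates.
  For uniformly random $z$ and any $y>0$ we have
  \begin{equation}\label{eq:tail}
    \Pr[{\rm sens}(h,z)\ge y]\le4\cdot2^{-y/(2K)}.
  \end{equation}
  Indeed, put $p=1/(2K)$ and $t=\lfloor py\rfloor$. Freeing each
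  coordinate of $z$ with probability $p$ gives a $p$-random
  restriction. A binomial variable is at least the integer part of its
  mean with probability at least $1/2$. Hence, if ${\rm sens}(h,z)\ge y$,
  then with probability at least $1/2$ we free $t$ or more sensitive
  coordinates. In this case the restricted function has decision tree
  depth at least $t$. By the H\aa stad-Rossman Theorem, the left-hand
  side of (\ref{eq:tail}) is at most $2\cdot2^{-t}$, as needed.

  Now we embed a cube at random into the set of lists. For Part 1, let
  $q=m$, arrange all tokens uniformly at random in an array with two
  rows and $m$ columns, and let $x(z)$ take from column $i$ the token
  in row $z_i$. For Part 2, let $q=\lfloor m/2\rfloor$, choose a random
  ordering of the fixed set and, independently, $q$ random disjoint
  pairs of positions. Obtain $x(z)$ by exchanging the $i$-th pair
  whenever $z_i=1$.

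  Once the embedding is fixed, each input bit of $g$ is a constant or a
  literal in $z$. Thus (\ref{eq:tail}) applies to $h(z)=g(x(z))$. If
  both the embedding and $z$ are random, $x=x(z)$ has the required
  distribution. Moreover, conditioned on $x$, flipping a random
  coordinate of $z$ performs a uniformly random replacement
  (resp.\ exchange). So if $x$ belongs to the event in question, the
  conditional expectation of ${\rm sens}(h,z)$ exceeds $\gamma q$. As
  ${\rm sens}(h,z)\le q$, we then have ${\rm sens}(h,z)\ge\gamma q/2$
  with conditional probability at least $\gamma/2$. It remains to apply
  (\ref{eq:tail}) with $y=\gamma q/2\ge\gamma m/6$.
\end{proof}

\subsection{Instability from the pigeonhole principle}

\noindent
We are ready to prove Theorem~\ref{thm:list}.

\begin{proof}
  Let $\alpha$ be the fraction of lists on which the circuit is
  correct. Adding a constant number of layers, we ensure that
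  $\lambda_u(x)=0$ for $u\notin U(\set(x))$. Write
  $\lambda(x)=(\lambda_u(x))_{u\in U}$. Call $x$ \emph{valid} if
  $u\mapsto\lambda_u(x)$ maps $U(\set(x))$ injectively into $[n+k-1]$.
  Let $e(x)$ be the fraction of exchanges that change the vector
  $\lambda(x)$.

  Set $\delta=1/52$. Validity can be tested in constant depth. We can
  also evaluate $\lambda$ on all exchanges of $x$ and compare the
  results with $\lambda(x)$. Hence the Ajtai Theorem gives a circuit of
  depth $d+O(1)$ and size $S^{O(1)}$ recognizing a set $R$ of lists
  with
  $$
  \{x\mbox{ valid}:e(x)\le\delta\}\ \subseteq\ R\ \subseteq\
  \{x\mbox{ valid}:e(x)\le2\delta\}.
  $$
  Let $\mu$ be the fraction of lists that belong to $R$.

  We will apply Lemma~\ref{lem:stable} with $\gamma=\delta/\ell$, and
  only to functions having circuits of depth $d+O(1)$ and size
  $S^{O(1)}$. Thus one value $K=(\log S)^{O(d)}$ serves for all of
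  them. Put $\eta=(8/\gamma)\,2^{-\gamma m/(12K)}$.

\begin{claim}{1}
  $\alpha\le\mu+\eta$.
\end{claim}

\begin{proofofclaim}
  Fix a set $A$ of $m$ tokens. Let $g_A(x)=1$ if $\lambda(x)$ equals
  $\tau_A$ extended by zeros, and $g_A(x)=0$ otherwise. For all but a
  fraction $\eta$ of the orderings $x$ of $A$, at most a fraction
  $\delta$ of the exchanges change $g_A(x)$. If the circuit is correct
  on such an $x$, then $x$ is valid and $e(x)\le\delta$, so $x\in R$.
  Now average over $A$.
\end{proofofclaim}

\noindent
Call a list $x$ \emph{smooth} if
\begin{itemize}
\item its membership in $R$ is changed by at most a fraction $\delta$
  of the replacements and by at most a fraction $\delta$ of the
  exchanges, and
\item for each $u\in U$, the number $\lambda_u(x)$ is changed by at
  most a fraction $\delta$ of the replacements.
\end{itemize}
Apply Lemma~\ref{lem:stable} to the indicator of $R$ and to each of the
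$\ell|U|$ output bits. It shows that the fraction of non-smooth lists
is at most $\theta=(2+\ell|U|)\eta$.

For a sequence $w=(w_0,w_1,\ldots,w_m)$ of distinct tokens and
$i\in[m]$, define
$$
x^i=(w_1,\ldots,w_m)[i\to w_0],\qquad W=\{i\in[m]:x^i\in R\}.
$$

\begin{claim}{2}
  If $|W|\ge2$, then there is an object $u=u(w)$ such that no value is
  taken by $\lambda_u(x^i)$ for more than half of the indices $i\in W$.
\end{claim}

\begin{proofofclaim}
  Suppose that each of the $n+k$ objects $u\in U(\{w_0,\ldots,w_m\})$
  has such a majority value. For $i\in W$ the list $x^i$ is valid, so
  $\lambda_u(x^i)\in[n+k-1]$ unless $u\in U_{w_i}$. The exception
  concerns at most one index, which is not a majority. Hence all
  majority values lie in $[n+k-1]$. Any two majorities share an index
  $i$, and validity of $x^i$ shows that distinct objects have distinct
  majority values. This is impossible for $n+k$ objects.
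\end{proofofclaim}

\noindent
If $|W|\le1$, let $u(w)$ be any object. Now choose uniformly at random
a sequence $w$, an ordered pair of distinct indices $i,j\in[m]$, and a
token $b$ not occurring in $w$. Let $u=u(w)$, and let $E$ be the event
$$
x^i\in R,\qquad x^j\in R,\qquad\lambda_u(x^i)=\lambda_u(x^j).
$$
The list $x^i$ is uniformly distributed, so $\Pr[x^i\in R]=\mu$. By
Claim 2, for fixed $w$ and $i\in W$, the event $E$ holds for at most
half of the indices $j\ne i$. Therefore
\begin{equation}\label{eq:half}
  \Pr[E]\le\mu/2.
\end{equation}

On the other hand, $x^i$ and $x^j$ are connected by three local changes
through the lists
$$
y=x^i[j\to b],\qquad y'=y[i\leftrightarrow j]=x^j[i\to b].
$$
Taken on its own, each of the steps $x^i\mapsto y$ and $y'\mapsto x^j$
applies a uniformly random replacement to a uniformly random list.
Likewise, $y\mapsto y'$ applies a uniformly random exchange to a
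uniformly random list. If $x^i\in R$ but $E$ fails, then one of the
following events occurs.
\begin{enumerate}
\item One of the three steps starts in $R$ and ends outside $R$. By the
  first condition of smoothness, this has probability at most
  $3(\delta\mu+\theta)$.
\item $y\in R$ and $\lambda(y)\ne\lambda(y')$. Since $e\le2\delta$ on
  $R$, this has probability at most $2\delta\mu$.
\item $x^i\in R$ and $\lambda_u(x^i)\ne\lambda_u(y)$. Condition on $w$
  and $i$, which determine both $x^i$ and $u$. The pair $(j,b)$ is then
  uniform over $(m-1)^2\ge m^2/4$ of the replacements for $x^i$. If
  $x^i$ is smooth, at most $\delta m^2$ replacements change
  $\lambda_u$. So this event has probability at most
  $4\delta\mu+\theta$.
\item $x^j\in R$ and $\lambda_u(x^j)\ne\lambda_u(y')$. Conditioning on
  $w$ and $j$ gives the same bound.
\end{enumerate}
Together with (\ref{eq:half}), this yields
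$\mu\le\mu/2+13\delta\mu+5\theta$, that is, $\mu\le20\theta$. By
Claim 1, $\alpha\le21\theta$.

Since $|U|\le2n$ and $\ell=O(\log n)$, we have shown that
$\alpha\le N2^{-m/K'}$, where $2\le N\le S^{O(1)}$ and
$K'=(\log S)^{O(d)}$. As $\alpha\le1$, it follows that
$\alpha\le\alpha^{1/\log N}\le2^{\,1-m/(K'\log N)}$. This is the
required bound.
\end{proof}

\section{Separating canonical forms from invariants}\label{s:graphs}

\subsection{Invariants from vertex names}

\noindent
A \emph{short naming} for a class $C$ gives each vertex of each
$n$-vertex graph in $C$ a binary string of length $L(n)=\log^{O(1)}n$,
called its \emph{name}. Distinct vertices of a graph must have distinct
names, and isomorphisms must preserve the names. In particular, all
graphs in $C$ are then rigid.

\begin{lemma}\label{lem:names}
  Suppose that $C$ has a short naming computable in \ac0.
  \begin{enumerate}
  \item $C^*$ has a complete invariant in \ac0.
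  \item For two graphs in $C$, an isomorphism can be found in \ac0
    whenever one exists.
  \item For every canonical form $F$ for $C$ there is a canonical
    labeling $\sigma$ such that $\sigma_G$ is computable in \ac0 from
    the pair $(G,F(G))$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Regard the names as integers and put $Q=L(n)\,n^2$. By
  Lemma~\ref{lem:folk}, they are distinct modulo some $q\le Q$. Try all
  $q$ in parallel and take the least suitable one. We call the residue
  of the name of $v$ the \emph{key} of $v$. Keys are distinct and are
  preserved by isomorphisms. For all $a,a'<Q$ and $i\in[n]$, the
  invariant records whether $a$ is a key, whether $a$ and $a'$ are keys
  of adjacent vertices, and whether $a$ is the key of a vertex having
  color $i$. This table describes a copy of the colored graph and
  depends only on its isomorphism type, which proves Part 1.

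  For Part 2, match the vertices with equal names and check the result.
  For Part 3, let $\sigma_G$ be the isomorphism from $G$ to $F(G)$.
\end{proof}

\subsection{Planar graphs}

\begin{theorem}\label{thm:planar}
  There are a constant $c$ and a class $\calP$ of rigid 5-connected
  planar graphs, containing arbitrarily large graphs, with the
  following properties.
  \begin{enumerate}
  \item $\calP^*$ has a complete invariant in \ac0.
  \item If $\calP$ contains graphs with $n$ vertices and a
    $(d,S)$-circuit computes a canonical form for them, then
    $S\ge2^{n^{1/(cd)}}$. In particular, circuits of polynomial size
    need depth $\Omega(\log n/\log\log n)$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  A \emph{block} is the following graph on 66 vertices. It has a
  \emph{center} $o$, two cycles $v_1\cdots v_{26}$ and
  $w_1\cdots w_{26}$, and a cycle $r_1\cdots r_{13}$, called the
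  \emph{rim}. Each $v_j$ is adjacent to $o$, $w_j$, and $w_{j+1}$. Each
  $r_i$ is adjacent to $w_{2i-1}$, $w_{2i}$, and $w_{2i+1}$. Indices
  are read cyclically. Drawing the cycles concentrically shows that a
  block is planar, with the rim bounding the outer face.

\begin{claim}{1}
  A block is 5-connected.
\end{claim}

\begin{proofofclaim}
  The vertices $v_j$ and $w_j$ induce the square $Z$ of a 52-cycle,
  which is 4-connected. Delete at most four vertices from the block.
  Suppose first that all of them are in $Z$. Then the remaining $v_j$
  are attached to $o$, the remaining $w_j$ are attached to the rim, and
  some edge $v_jw_j$ survives. Otherwise at most three of them are in
  $Z$, so the rest of $Z$ is connected. The center has 26 neighbors in
  $Z$. A vertex $r_i$ has five paths to $Z$ that meet only in $r_i$,
  namely three edges and the paths $r_ir_{i-1}w_{2i-2}$ and
  $r_ir_{i+1}w_{2i+2}$. Hence every surviving vertex is connected to
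  the rest of $Z$.
\end{proofofclaim}

\noindent
Let $t\ge27$, $T=\{0,1\}^t$, and $m=2^{t-1}$. For each $m$-element set
$A\subset T$ we build a graph $P_A$. Take a block $B_{a,i}$ for every
$a\in A$ and $i\in[t]$. Arrange these blocks cyclically according to
the lexicographic order of the pairs $(a,i)$. For $j=1,\ldots,5$, join
the vertex $r_{14-j}$ of each block to the vertex $r_j$ of the next
block. Finally, for each $a\in A$ add a \emph{hub}. For every $i$, this
hub is adjacent to $r_6$ in $B_{a,i}$, and it is adjacent to $r_7$ in
$B_{a,i}$ exactly when the $i$-th bit of $a$ is 1. Thus every $a\in A$
contributes $k=66t+1$ vertices, and $P_A$ has $n=km$ vertices. Let
$\calP$ consist of the copies of all graphs $P_A$, for all $t\ge27$.

To draw $P_A$ in the plane, put the blocks along a circle with
$r_1,\ldots,r_5$ facing the previous block, $r_9,\ldots,r_{13}$ facing
the next one, and $r_6,r_7,r_8$ facing outwards. The hubs go outside
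the circle, where they are attached to disjoint intervals of blocks.
Joining two 5-connected graphs by five disjoint edges gives a
5-connected graph, and so does adding edges or adding a vertex with at
least five neighbors. Hence $P_A$ is 5-connected.

Give a vertex of $B_{a,i}$ the name consisting of $a$, $i$, and its
role among the 66 vertices of a block. Give the hub of $a$ the name
$(a,0,0)$.

\begin{claim}{2}
  These names can be recovered in \ac0 from any copy of $P_A$, and they
  form a short naming for $\calP$.
\end{claim}

\begin{proofofclaim}
  Hubs have degree at least 27, centers have degree 26, and all other
  vertices have degree at most 6. A block consists of the vertices
  within distance 3 of its center, and its rim of those at distance
  exactly 3. The rim vertices with no neighbor in another block form
  the path $r_6r_7r_8$, and $r_6$ is the only end of this path that is
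  adjacent to a hub. This determines the numbering of the rim, then
  that of the $w_j$, and then that of the $v_j$. Thus the role of a
  vertex is first-order definable, and so are the hub, the bit, and the
  successor of its block. All these data are computable in \ac0.

  The $t=O(\log n)$ blocks adjacent to one hub form a path under the
  successor relation. Number them temporarily by the order of their
  centers in the input, which requires counting up to $t$. Their bits
  and their successor relation now fit into a string of length
  $O(t^2)$. From this string, a logspace machine finds the position $i$
  of every block on the path and the word $a$. The result does not
  depend on the numbering of the input, so isomorphisms preserve the
  names.
\end{proofofclaim}

\noindent
Rigidity and Part 1 now follow from Lemma~\ref{lem:names}. For Part 2,
let a $(d,S)$-circuit compute a canonical form $F$. In the setting of
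Section~\ref{s:list}, let $U_0=\emptyset$ and let $U_a$ be the set of
the $k$ names beginning with $a$. Let $\tau_A(u)\in[n]$ be the vertex
of $F(P_A)$ whose name is $u$. This defines a placement.

Given a list $x$, we write down a copy of $P_{\set(x)}$ in which the
vertices contributed by $x_i$ occupy the $i$-th segment of length $k$
in $[n]$. This takes constant depth and polynomial size. Indeed, the
edges inside a segment are determined by the bits of $x_i$. The edges
between segments are determined by whether $x_j$ is the cyclic
successor of $x_i$, that is, whether no entry of $x$ lies between them.
We apply the circuit for $F$ to this copy and compute the names in its
output. The resulting circuit has depth $d+O(1)$ and size $S^{O(1)}$,
and it is correct on all lists. Theorem~\ref{thm:list} gives
$(\log S)^{O(d)}\ge m\ge\sqrt n$.
\end{proof}

\noindent
The embedding of a 3-connected planar graph into the sphere is
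polyhedral. Having no non-contractible cycles, it also has large
edge-width. Since a canonical labeling yields a canonical form in
constant depth, we obtain the following.

\begin{corollary}
  Theorem 4.1 and Corollaries 4.1 and 4.2 of \cite{KV08} become false
  for \ac0, even if the canonical labeling may be computed by
  non-uniform circuits.
\end{corollary}

\subsection{Random graphs}

\noindent
The lower bound does not depend on a special construction. In the next
proof we fix a larger random graph and regard the choice of an induced
subgraph as the input of a circuit. Shelah \cite{She96} used this
device to prove a weak zero-one law.

\begin{theorem}\label{thm:random}
  There is an absolute constant $c$ with the following property. Let
  $\sigma$ be a canonical labeling with slack $s$ for a class $C$, and
  let $G=G(n,p)$ for an arbitrary $p$. For every $(d,S)$-circuit, the
  probability that $G$ is a rigid member of $C$ and the circuit outputs
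  $\sigma_G$ is at most
  $$
  2^{\,1-n/((s+1)(\log S)^{cd})}.
  $$
\end{theorem}

\begin{proof}
  Put $k=s+1$ and $m=\lfloor n/k\rfloor$. If $m<2$, the bound is
  trivial. Otherwise we use the setting of Section~\ref{s:list}, with a
  fixed order inside $U_0$ and inside each $U_a$. For a list $x$, let
  $\pi_x:U(\set(x))\to[n]$ enumerate $U_0,U_{x_1},\ldots,U_{x_m}$ in
  turn. For a graph $H$ on $U$, let $H_x$ be the image under $\pi_x$ of
  the subgraph induced on $U(\set(x))$.

  Fix $H$. Suppose that $|A|=m$ and that $U(A)$ induces a rigid member
  of $C$. By (\ref{eq:rigid}), the injection $\sigma_{H_x}\circ\pi_x$
  is the same for all orderings $x$ of $A$. Take it as $\tau_A$, and
  choose $\tau_A$ arbitrarily for the other sets $A$. With $H$
  hardwired, both $H_x$ and $\pi_x$ are computable from $x$ in constant
  depth and polynomial size. Run the given circuit on $H_x$ and compose
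  its output with $\pi_x$. The new circuit is correct on $x$ whenever
  $H_x$ belongs to the event in the theorem. By Theorem~\ref{thm:list},
  the fraction of such lists is at most $2^{\,1-m/(\log S)^{O(d)}}$.

  Now average over a random graph $H$ with edge probability $p$. For
  every $x$, the graph $H_x$ is distributed as $G(n,p)$. Since
  $m\ge n/(2k)$, the theorem follows.
\end{proof}

\noindent
The \emph{degree profile} of a vertex is the multiset of the degrees of
its neighbors.
\bigskip

\noindent
{\bf The Czajka-Pandurangan Theorem.}~\cite{CP08} {\it If $p\le1/2$ and
$np=\omega(\log^4n/\log\log n)$, then with probability $1-o(1)$ the
vertices of $G(n,p)$ have pairwise distinct degree profiles.}
\bigskip

\noindent
Let $\calD$ be the class of graphs with pairwise distinct degree
profiles and maximum degree at most $\lceil\log n\rceil^6$, where $n$
is the number of vertices. Counting up to $\log^{O(1)}n$ suffices to
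recognize $\calD$ and to find, for each vertex and each
$j\le\lceil\log n\rceil^6$, its number of neighbors of degree $j$.
These numbers form a short naming in \ac0. By the theorem just quoted
and the Chernoff bound, $G(n,(\log^5n)/n)$ belongs to $\calD$ with
probability $1-o(1)$. Combining Lemma~\ref{lem:names} with the case
$s=0$ of Theorem~\ref{thm:random}, we get our second separation.

\begin{corollary}\label{cor:sparse}
  The class $\calD^*$ has a complete invariant in \ac0, and $\calD$
  contains $G=G(n,(\log^5n)/n)$ with probability $1-o(1)$. For every
  canonical form $F$ for $\calD$ and every $(d,S)$-circuit, the
  probability that $G\in\calD$ and the circuit outputs $F(G)$ is at
  most $2^{\,1-n/(\log S)^{cd}}$, where $c$ is an absolute constant.
\end{corollary}

\begin{remark}\rm\hfill
  \begin{enumerate}
  \item Suppose that $g$ gates of the circuit may compute arbitrary
    Boolean functions. Replace these gates by constants in all $2^g$
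    ways. On every input, one of the resulting circuits reproduces the
    output, so the probability bound grows by a factor of at most
    $2^g$. In particular, any \tc0 circuit computing a canonical form
    for $\calD$ needs at least $n/\log^{O(1)}n$ threshold gates.
  \item Canonical forms of $G=G(n,1/2)$ obey the same bound up to an
    additive $o(1)$. With probability $1-o(1)$, this graph is rigid (by
    the Czajka-Pandurangan Theorem) and its first $\lceil3\log n\rceil$
    vertices distinguish all the others by adjacency (by the union
    bound). Trying all images of these vertices, a circuit of constant
    depth and size $n^{O(\log n)}$ then finds the isomorphism from $G$
    to $F(G)$. Hence Theorem~\ref{thm:random} applies.
  \end{enumerate}
\end{remark}

\begin{remark}\label{rem:noreduction}\rm
  The lower bound for $\calD$ cannot be obtained by a black-box
  reduction. Consider circuits of constant depth and polynomial size
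  with oracle gates that return $\sigma_G$ for $G\in\calD$ and the
  identity otherwise. Suppose that they compute the same function
  whichever canonical labeling $\sigma$ is used. Order the oracle gates
  by their level, and answer each query $G\in\calD$ by the isomorphism
  from $G$ onto the first query isomorphic to it. By
  Lemma~\ref{lem:names}, this takes constant depth per level. On every
  input, the answers agree with some canonical labeling, namely one
  that chooses these first queries as canonical forms. So the function
  has circuits of constant depth and polynomial size without any
  oracle. In particular, it is not parity or majority.
\end{remark}

\section{Matching upper bounds}\label{s:upper}

\noindent
The circuits in this section are non-uniform, and $n$ is assumed to be
large. We first record that the depth bound of Theorem~\ref{thm:planar}
is optimal for all classes of bounded rigidity index. The algorithm is
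that of K\"obler and Verbitsky \cite{KV08}, and we only account for its
depth.

\begin{theorem}\label{thm:kv}
  Let $C$ have rigidity index bounded by a constant $r$. If $C^*$ has a
  complete invariant $f$ computable in polynomial size and depth
  $d(n)$, then $C$ has a canonical labeling computable in polynomial
  size and depth $d(n)+O(\log n/\log\log n)$.
\end{theorem}

\begin{proof}
  For an $r$-tuple $\bar a$ of vertices, let $G_{\bar a}$ give color
  $i$ to $a_i$, and let $G_{\bar a,v}$ also give color $r+1$ to $v$.
  Evaluate $f$ on all these colorings in parallel. Keep the tuples
  $\bar a$ for which the values $f(G_{\bar a,v})$ are pairwise
  distinct. They exist by the bound on the rigidity index. Among them
  select the first one that minimizes $f(G_{\bar a})$, and label $v$ by
  the rank of $f(G_{\bar a,v})$. For isomorphic inputs the selected
  colorings are isomorphic, and an isomorphism between them preserves
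  the labels. Comparisons and the selection take constant depth, and
  the ranks are computed by Lemma~\ref{lem:folk}.
\end{proof}

\noindent
Spare labels reduce the depth. The idea of leaving room in each bucket
is standard in approximate compaction (see, e.g., \cite{GZ95}). What we
have to ensure is that all choices are canonical.

\begin{theorem}\label{thm:slack}
  Let $C$ have a short naming in \ac0, and let $0\le s<n$. Then $C$ has
  a canonical labeling with slack $s$ computable in polynomial size and
  depth $O(1+\log\frac n{s+1}/\log\log n)$.
\end{theorem}

\begin{proof}
  Compute the keys as in Lemma~\ref{lem:names}. They are distinct
  integers below $Q=n^{O(1)}$. If $s<n^{3/4}$, label each vertex by the
  rank of its key. This takes depth $O(\log n/\log\log n)$, which is
  within the bound.

  Otherwise put $\varepsilon=s/n$,
  $B=\lfloor\varepsilon^2n/(6\ln n)\rfloor$, and $M=n/B$. A function
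  $h:\{0,\ldots,Q-1\}\to[B]$ distributes the keys into $B$ buckets.
  Call $h$ \emph{balanced} for a set of $n$ keys if no bucket receives
  more than $(1+\varepsilon)M$ of them. By the Chernoff bound, a random
  $h$ is unbalanced for a given set with probability at most
  $Be^{-\varepsilon^2M/3}\le1/2$. There are at most $Q^n$ sets. Hence
  some sequence of $n\lceil\log Q\rceil+1$ functions contains a
  balanced function for every set. We hardwire such a sequence.

  The circuit selects the first balanced function. The vertex with the
  $j$-th smallest key in bucket $i$ gets the label
  $(i-1)\lfloor(1+\varepsilon)M\rfloor+j$. The labels are distinct and
  do not exceed $(1+\varepsilon)MB=n+s$. The label of a vertex depends
  only on its key and on the set of all keys, so the labeling is
  canonical. Apart from comparisons and table look-ups, we only need to
  count up to $O(M)=O(\varepsilon^{-2}\log n)$. The depth bound follows
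  from Lemma~\ref{lem:folk}.
\end{proof}

\noindent
Conversely, a circuit that labels all $n$-vertex graphs in $\calD$
succeeds on $G(n,(\log^5n)/n)$ with probability at least $1/2$. By
Theorem~\ref{thm:random}, this forces $(\log S)^{cd}\ge n/(2(s+1))$.

\begin{corollary}\label{cor:tradeoff}
  For $0\le s<n$, the least depth of non-uniform polynomial-size
  circuits computing a canonical labeling with slack $s$ for $\calD$ is
  $$
  \Theta\left(1+\frac{\log(n/(s+1))}{\log\log n}\right).
  $$
\end{corollary}

\begin{remark}\rm
  The success probability in Corollary~\ref{cor:sparse} also has the
  right form. Fix a constant $a\ge2$ and use the construction above
  with $\varepsilon=1$ and $B=\lfloor n/\log^an\rfloor$. Numbering the
  vertices bucket by bucket, without gaps, defines a canonical labeling
  with slack 0. Given the bucket sizes, it is computable in constant
  depth. There are at most $(2M+1)^B$ possible vectors of sizes.
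  Hardwiring the most likely one gives a circuit of constant depth and
  polynomial size that succeeds with probability at least
  $2^{-n/\log^{a-1}n}$.
\end{remark}

\section{Conclusion and open problems}\label{s:concl}

\noindent
For classes of bounded rigidity index, additional depth
$O(\log n/\log\log n)$ turns a complete invariant of colored graphs
into a canonical labeling. We have shown that, at polynomial size, this
much depth can be necessary, even for rigid 5-connected planar graphs
and for sparse random graphs.

Our argument relies on low sensitivity and therefore gives nothing for
circuits with an unrestricted number of parity gates. Does the
separation persist for \ac0 with parity gates? The simulation in
Remark~\ref{rem:noreduction} works in this model too, so a black-box
reduction from majority cannot settle the question.

A second problem concerns larger label ranges.
Theorem~\ref{thm:slack} assumes names of polylogarithmic length,
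whereas an arbitrary complete invariant directly provides only names of
polynomial length. Suppose that $C$ is a class of rigid graphs and that
$C^*$ has a complete invariant in \ac0. We do not know whether $C$ must
have a canonical labeling with polynomial slack in \ac0.

\end{document}
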